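# Self-Annealing and Permanent Ergodicity Breaking in the Evolutionary Sherrington–Kirkpatrick Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `EvoSK` model, reinforcement learners play a Sherrington–Kirkpatrick game while the least fit is repeatedly replaced by a newcomer with a uniformly random temperature. The existing theory of the model starts from its stationary state. We prove that no such state exists, for any fixed memory parameter in $(0,1)$, sufficiently large population size $N$, and with high probability over the couplings. Almost surely the $\lceil N^{4/5}\rceil$-th highest temperature tends to zero. With positive probability the finite population locks forever into a configuration with reward near $1$, and with positive probability into a period-two orbit with reward near $-1$. Conditionally on locking, we find the exact laws of its $1/\log t$ cooling and aging, and the Jacobian becomes as subcritical as it can be. The results concern $t\to\infty$ at fixed $N$ and leave room for a long-lived critical transient.

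## I. Introduction

Selection can tune a parameter that would otherwise be set by hand. Lesmana, Feng, Chen and Lai [1] applied this idea to the exploration noise of learning agents. Their model, `EvoSK`, adds Bak–Sneppen replacement [2] to the Sherrington–Kirkpatrick (SK) game [3]. In simulations it settles near the edge of ergodicity breaking. They explain this by a selection–mutation balance that any stationary state must obey, and conclude that the critical point is the unique stationary attractor. A population started very cold stays frozen in their runs, which they regard as a metastable exception.

This explanation leaves a prior question unasked: does `EvoSK` have a stationary state at all? The answer is not obvious. The waiting time for a thermal error grows like $e^{c/T}$, which is not integrable against the flat mutation kernel. But cold agents can also be removed through the actions of others, and the death rate measured in [1] has a positive floor as $T\to0$.

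We obtain three results, each for large $N$ and typical couplings. First, there is no stationary state: almost surely, nearly the whole population cools to zero temperature. Second, ergodicity is broken permanently at finite $N$: runs from the same initial state can keep rewards of opposite sign forever. Third, in these locked runs the cooling and aging laws can be computed exactly.

Several earlier ideas are close. Non-normalizable residence times underlie the trap model [4], and slowly varying tails lead to extremal aging [5,6]. Head questioned the stationarity of the Bak–Sneppen model on heuristic and numerical grounds [7]. Brotto, Bunin and Kurchan found that selection for stability makes a population age, although at finite size their aging eventually stops [8]. Rudolph proved that self-adapting mutation strength can trap a single-parent optimizer [9]. Heavy-tailed renewals that cease to coincide can keep a contact process alive on a finite graph [10]. We use a similar mechanism, but here the clocks interact and their heavy tails must be derived. Finally, Sellke used gapped SK states as bottlenecks for Glauber dynamics, which remains ergodic at every finite size [11].

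## II. Model

### A. Learning with Extremal Replacement

Let $J$ be symmetric, with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. Fix $\alpha\in(0,1)$. The agent at site $i$ has an incentive $Q_i\in\mathbb R$ and a temperature $T_i\in(0,2]$. Step $t=0,1,2,\dots$ has three parts.

1. The agents independently choose actions $\sigma_i(t)=\pm1$, with probabilities $(1+e^{\mp2Q_i(t)/T_i(t)})^{-1}$.
2. If $3$ divides $t$ (a *selection step*), the agent with the least fitness $\sigma_i(t)Q_i(t)$ is replaced, with ties broken by any fixed rule. The newcomer has $Q_i=0$ and a temperature drawn from $\mathcal U[0,2]$.
3. The incentives are updated by $Q\mapsto(1-\alpha)Q+\alpha J\sigma(t)$.

This is the model of [1], with its two baseline updates between replacements. When $\|J\|<3$, the ball $\|Q\|_2\le3\sqrt N$ is invariant and absorbs every trajectory, so we take all initial states in it. A *stationary state* is a probability law for $(Q,T)$ that is invariant under a three-step round.

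The collective reward and the Jacobian of [1] are
$$\bar R=\frac1N\sigma^{\mathsf T}J\sigma,\qquad M=(1-\alpha)\mathbb I+\alpha J\operatorname{diag}(\chi),\qquad \chi_i=\frac{\operatorname{sech}^2(Q_i/T_i)}{T_i}.\tag{1}$$
Criticality is identified there with spectral radius $\rho(M)=1$. We write $n_\delta(t)$ for the number of agents with $T_i(t)\ge\delta$.

### B. Traps and Scapegoats

Put $\gamma=(\log N)^{-3}$. A *trap* consists of a sign $s=\pm1$, a site $o$, and a vector $\xi$ with $\xi_o=0$ and $\xi_i=\pm1$ elsewhere, such that
$$\lambda_i:=s\,\xi_i(J\xi)_i\ge\gamma\quad(i\ne o),\qquad |(J\xi)_o|\le N^{-1/3}.\tag{2}$$
We call $o$ the *scapegoat* and the other sites the *core*. A core agent *errs* at step $t$ if $\sigma_i(t)\ne s^t\xi_i$. The population *locks* into the trap if only finitely many steps contain two or more errors.

For $s=1$ the core holds a fixed configuration. For $s=-1$ every core agent loses and switches its action. Since they all switch together, they all lose again.

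## III. Self-Annealing, Locking, and Aging

Throughout, $N\ge N_0(\alpha)$ and $J$ belongs to a set $\mathcal G_N$, defined in Appendix A, whose probability tends to one. Probabilities in the theorems refer to the dynamics at fixed $J$.

### A. Absence of a Stationary State

**Theorem 1.** *Let $N\ge N_0(\alpha)$ and $J\in\mathcal G_N$. For every initial state and every $\delta\in(0,1]$,*
$$\sum_{t\ge0}\mathbb P\big(n_\delta(t)\ge N^{4/5}\big)\le e^{N^5/\delta}.\tag{3}$$
*Hence the $\lceil N^{4/5}\rceil$-th highest temperature tends to zero almost surely, and `EvoSK` has no stationary state.*

The bound also gives a rate. Take $\delta=2N^5/\log t$ with $t$ large. Then, apart from an expected number $\sqrt t$ of the first $t$ steps, fewer than $N^{4/5}$ agents are hotter than $2N^5/\log t$.

A vanishing cutoff does not restore a nondegenerate temperature distribution. Let $\pi_\varepsilon$ be any stationary state for the kernel $\mathcal U[\varepsilon,2]$. Coupling with the original model for $k$ rounds gives
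$$\pi_\varepsilon\big(n_\delta\ge N^{4/5}\big)\le e^{N^5/\delta}/k+k\varepsilon/2 .$$
With $k=\lceil\varepsilon^{-1/2}\rceil$, this tends to zero as $\varepsilon\to0$.

The proof rests on a control property of the couplings. Any $N^{4/5}$ warm agents can, by a lucky sequence of actions, cause almost all the cold ones to be replaced and then lead the population into a trap. Each time that many agents are warm, there is therefore a chance, bounded away from zero, that this soon stops for good.

### B. Permanent Ergodicity Breaking at Finite Size

**Theorem 2.** *Let $N\ge N_0(\alpha)$ and $J\in\mathcal G_N$. Traps of both signs exist. For every trap and every initial state, the population locks into that trap with positive probability. In particular, both events*
$$\{1<\bar R(t)<1.04\text{ for all large }t\},\qquad\{-1.04<\bar R(t)<-1\text{ for all large }t\}$$
*have positive probability.*

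This happens although every action profile has positive probability at every step. The scapegoat feels almost no field, so it is the least fit agent whenever nobody errs. A core agent is therefore removed only after an error of its own, and its successor relearns the same behavior from the others. Leaving the trap requires simultaneous errors. Their probability falls so fast, as colder agents accumulate, that they may never occur.

### C. Logarithmic Cooling in the Locked State

For a trap, define
$$\omega=\frac{\alpha}{1-s(1-\alpha)},\qquad \ell_i=\omega\lambda_i-|J_{io}|>0 .\tag{4}$$
Thus $\ell_i$ is the long-run incentive of agent $i$ when the scapegoat acts as adversely as possible. Let $D_i(t)$ count the replacements at site $i$ before time $t$.

**Theorem 3.** *Let $N\ge N_0(\alpha)$ and $J\in\mathcal G_N$. Fix an initial state and a trap, and condition on locking into it. As $t\to\infty$:*

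*(i) The variables*
$$\frac{T_i(t)\log t}{2\ell_i},\qquad\frac{\ell_iD_i(t)}{\log t}\qquad(i\ne o)$$
*converge jointly in law to independent variables, uniform on $[0,1]$ and exponential with mean one, respectively.*

*(ii) For $b\ge1$, the agent at a given core site at time $t$ survives until time $t^b$ with probability tending to $1/b$.*

*(iii) $\rho(M(t))\to1-\alpha$ in probability.*

The locked population thus generates the logarithmic schedule familiar from simulated annealing [12], while one site absorbs all but order $\log t$ of the replacements. Since $\operatorname{tr}M=N(1-\alpha)$, the limit in (iii) is the smallest spectral radius that $M$ can have.

## IV. Conclusions

For large $N$ and typical couplings, no stationary state of `EvoSK` exists to satisfy the selection–mutation balance. A regime in which a fixed positive fraction of the agents stays warm can only be a transient. Freezing is possible from every initial condition, can last forever, and need not be beneficial.

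The limits of these results should be stated plainly. Our $N_0(\alpha)$ is very large and does not cover the simulations of [1]. The time bound (3) is enormous, so the observed critical plateau may well describe every accessible time. The evidence that gapped states are hard to find [13] points the same way. We treat only the flat, blank-slate kernel and not the inheritance variants of [1]. Finally, cooling is almost sure, but locking is proved only with positive probability. Classifying all possible final regimes remains open.

## Appendix A: The Landscape

Put $\kappa=3\sqrt{\log N/N}$. The set $\mathcal G_N$ is defined by the standard high-probability bounds $\|J\|<3$ and $\max|J_{ij}|\le\kappa$, together with the conclusions of Lemmas 2 and 3. Constants $c,C>0$ depend at most on $\alpha$, except in Appendix B.4. Inequalities are asserted for large $N$.

### 1. Existence of traps

Gapped states were constructed by the second moment method for $\pm1$ couplings in [14], and for Gaussian couplings with $o(N)$ exceptional sites in [15]. Both proofs use numerically verified inequalities. We need control of every site for Gaussian couplings, but can accept a small gap, and this permits a proof by hand. The Gaussian representation and the use of log-concavity follow that line of work.

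Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set
$$\mu=\varphi(\tfrac12)/\Phi(\tfrac12)=0.5091\ldots,\qquad\gamma_0=\mu-\tfrac12 .$$
The only numerical inputs are $0.259<\mu^2<0.26$ and $1/\Phi(\frac12)<1.447$.

Let $G$ be an $n\times n$ symmetric centered Gaussian matrix, with independent entries of variance $1/n$ above the diagonal and $2/n$ on it. For $\xi\in\{\pm1\}^n$ put $\Lambda_i(\xi)=\xi_i(G\xi)_i$. Let $\mathcal K\subset\mathbb R^n$ consist of the vectors whose coordinates are all at least $\gamma_0+2/n$ and have mean in $[1.01,1.03]$.

**Lemma 1.** *With probability at least $cn^{-5/2}$, some $\xi$ has $\Lambda(\xi)\in\mathcal K$.*

*Proof.* Let $X$ count such $\xi$. Let $\Phi_q(x)$ be the probability that two standard normals with correlation $q$ are both at most $x$, and put
$$f_q(w)=\frac{1+q}2\log\Phi_q(w-\gamma_0)-\frac{w^2}2,\qquad f_q^*=f_q(\mu)+\tfrac12f_q'(\mu)^2 .$$

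*(a) First moment.* In law, $\Lambda_i=\zeta_i+w$, with independent $\zeta_i\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,1/n)$. Require $w\in[\mu+2/n,\mu+3/n]$ and all $\zeta_i\ge-\frac12$. Given this, the mean of $\Lambda$ tends in probability to $2\mu\in(1.01,1.03)$. Hence
$$\mathbb EX\ge c\,2^nn^{-1/2}e^{nf_0(\mu)} .\tag{S1}$$

*(b) Pairs.* By symmetry, take $\xi=\mathbf 1$, and let $\xi'$ equal $1$ exactly on a set $U$ of size $(1+q)n/2$, with $q\ge0$. Let $a_i$ be the sum of row $i$ of $G$ over its own block ($U$ or $U^c$), and $b_i$ the sum over the other block. If both configurations are counted, then
$$a_i\ge|b_i|+\gamma_0+2/n\quad\text{for all }i .$$
Given $Y=\sum_{U}b_i=\sum_{U^c}b_i$, the constraints on the two blocks are independent.

The conditional probability of the constraints on $U$ is even and log-concave in $Y$, by Prékopa's theorem. It is therefore largest at $Y=0$. Moving $Y$ from $0$ to any point of $[-1,1]$ shifts each $b_i$, $i\in U$, by at most $2/n$. Also $\mathbb P(|Y|\le1)\ge c/\sqrt n$. So the largest value is at most $C\sqrt n$ times the unconditional probability that $a_i\ge|b_i|+\gamma_0$ on $U$.

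On $U$ we have $a_i=\sqrt{(1+q)/2}\,\zeta_i+w$ in law, and the $b_i$ are independent $\mathcal N(0,(1-q)/2)$ variables, independent of the $a_i$. That unconditional probability thus equals
$$\sqrt{n/2\pi}\int e^{nf_q(w)}\,dw\le e^{nf_q^*}.$$
The inequality holds because $\Phi_q$ is log-concave, so that $f_q''\le-1$. The block $U^c$ gives the same expression with $-q$. The pair probability is therefore at most $C\sqrt n\,e^{n(f_q^*+f_{-q}^*)}$.

*(c) The overlap inequality.* We claim that, for $0\le q\le1$,
$$f_q^*+f_{-q}^*-2f_0(\mu)\le I(q):=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)} .\tag{S2}$$
By continuity we may assume $q<1$. Mehler's expansion gives
$$F(q):=\frac{\Phi_q(\frac12)}{\Phi(\frac12)^2}-1=\sum_{k\ge1}c_kq^k,\qquad c_k=\frac{\mu^2\,\mathrm{He}_{k-1}(\frac12)^2}{k!}\ge0 .$$
Here $c_1=\mu^2$, $c_2=\mu^2/8$ and $\sum c_k=F(1)<0.447$. Using $\log(1+F)\le F$,
$$f_q(\mu)+f_{-q}(\mu)-2f_0(\mu)\le\sum_{k\ge1}(c_{2k-1}+c_{2k})q^{2k}\le\tfrac98\mu^2q^2+0.156\,q^4 .$$

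Put $u=\sqrt{(1-q)/(1+q)}$, so that $1-q\le u\le1-q/2$. Differentiation gives
$$f_{\pm q}'(\mu)=\mu(\Gamma_\pm-1),\qquad\Gamma_\pm=\frac{1\pm q}{1+F(\pm q)}\cdot\frac{\Phi(u^{\pm1}/2)}{\Phi(1/2)} .$$
Concavity of $\Phi$ on $[0,\infty)$ yields
$$1-\frac{1-u}2\le\frac{\Phi(u/2)}{\Phi(1/2)}\le1-\frac{1-u}4,\qquad1\le\frac{\Phi(u^{-1}/2)}{\Phi(1/2)}\le\frac1u .$$
Since $q/4\le F(q)\le q/2$ and $(1+q)(1-u)\ge q$, we get
$$1-\frac q2\le\Gamma_+\le\frac{1+3q/4}{1+q/4}\le1+\frac q2 .$$
By $|F(-q)|\le F(q)$ and Slepian's inequality, $u\le1+F(-q)\le1$. Hence $1-q\le\Gamma_-\le(1-q)/u^2=1+q$.

The derivative terms in (S2) therefore total at most $\frac58\mu^2q^2$, and its left side is at most $0.455q^2+0.156q^4$. On the other hand $I(q)\ge q^2/2+q^4/12+q^6/30$. The difference is at least $q^2(0.045-0.073q^2+q^4/30)$. The bracket has negative discriminant as a quadratic in $q^2$, which proves (S2).

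*(d) Conclusion.* Since $\binom n{(1+q)n/2}\le2^ne^{-nI(q)}$, we obtain $\mathbb EX^2\le C4^nn^{3/2}e^{2nf_0(\mu)}$. Combine this with (S1) and $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

**Lemma 2.** *With probability tending to one, $J$ has a trap of each sign with $1.005\le\frac1N\sum_{i\ne o}\lambda_i\le1.035$.*

*Proof.* Since $-J$ has the law of $J$, take $s=1$. Let $o=N$ and $n=N-1$. Condition on row $o$, whose entries we may assume bounded by $\kappa$. Write the remaining block of $\sqrt{N/n}\,J$ as the off-diagonal part of $\sqrt{1-\epsilon^2}\,G+\epsilon G'$, where $\epsilon=1/\log N$ and $G'$ is an independent copy of $G$.

*(a) A weak field at $o$.* Let $S=\{\xi:|\sum_jJ_{oj}\xi_j|\le\kappa\}$. Flipping the coordinates of any $\xi$ in order leads to $-\xi$ and must pass through $S$. For uniform $\xi$, each of the $N$ points of this path is uniform, so $S$ has density at least $1/N$. Conjugating $G$ by a random diagonal sign matrix preserves its law and sends any given $\xi$ to a uniform one. By Lemma 1,
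$$\Psi:=\min_{\xi\in S}\operatorname{dist}(\Lambda(\xi),\mathcal K)$$
therefore vanishes with probability at least $cN^{-7/2}$.

*(b) Few defects.* Each $\Lambda(\xi)$ has covariance of norm $2$, so $\Psi$ is a $\sqrt2$-Lipschitz function of standard Gaussians. Gaussian concentration gives $\Psi\le C\sqrt{\log N}$ with high probability. A minimizer $\xi$ then has $\Lambda_i\ge\gamma_0/2$ outside a set of $O(\log N)$ defects. The defects satisfy $|\Lambda_i|\le C\sqrt{\log N}$, and the mean of $\Lambda$ is within $o(1)$ of $[1.01,1.03]$.

*(c) Repair.* The minimizer is independent of $G'$. With high probability, adding $\epsilon G'$ changes every stability by $o(1)$. A given defect lands in $[-2\gamma,2\gamma]$ with probability $O(\gamma/\epsilon)=O(\log^{-2}N)$, so with high probability none does. Now delete the diagonal and flip the defects whose stability is negative. Every field, including the one at $o$, changes by $O(\kappa\log N)$, which is $o(\gamma)$ and $o(N^{-1/3})$. The mean stability changes by $o(1)$. After rescaling by $\sqrt{n/N}$ we have the required trap. ∎

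### 2. Warm agents can displace a cold one

Put $g=\sqrt N J$ and $\eta=N^{-1/5}/18$.

**Lemma 3.** *With probability tending to one, the following holds for all $i\ne j$ and all $\theta\in\mathbb R^2$ with $0<|\theta|\le N^3$. At most $N^{4/5}/3$ indices $l\notin\{i,j\}$ satisfy*
$$\operatorname{dist}(\theta_1g_{il}+\theta_2g_{jl},\pi\mathbb Z)\le\eta\min(|\theta|,1).\tag{S3}$$

*Proof.* Modulo $\pi$, the density of $\mathcal N(0,|\theta|^2)$ is at most $1/\pi+1/(|\theta|\sqrt{2\pi})$. So (S3), with $2\eta$ in place of $\eta$, has probability at most $3\eta$, independently over $l$. By Chernoff's bound, more than $N^{4/5}/3$ indices satisfy it with probability at most $e^{-N^{4/5}/18}$. Take a union bound over $i,j$ and an $N^{-3}$-net of $\{1/N\le|\theta|\le N^3\}$. The bound $\max|g_{il}|\le3\sqrt{\log N}$ extends the conclusion from the net to this annulus. It also shows that (S3) is scale invariant for $|\theta|\le1/N$. ∎

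**Lemma 4.** *Let $J\in\mathcal G_N$. Partition the sites into $A$ and $B$, with $|A|\ge N^{4/5}$ and $|B|\ge N^{0.45}$, and let $\|v\|_2\le3\sqrt N$. Then there are signs $(\sigma_l)_{l\in A}$ such that $Q_j'=v_j+\alpha\sum_{l\in A}J_{jl}\sigma_l$ satisfies $\min_B|Q_j'|<\min_A|Q_j'|$.*

*Proof.* *(a) Aiming at one agent.* Put $X_j=\sqrt NQ_j'/\alpha$, and choose $i\in B$ with $|v_i|\le3\sqrt{N/|B|}$. By Lemma 3, (S3) fails for at least half of the indices in $A$. In particular $\sum_{l\in A}|g_{il}|\ge\eta|A|/2$. Since $|A|\sqrt{|B|}\ge N^{1.225}/2$, this exceeds $2\sqrt N|v_i|/\alpha$. We can therefore choose independent random signs, with means in $[-\frac12,\frac12]$, such that $\mathbb EX_i=0$.

The variance $V$ of $X_i$ lies in $[cN^{2/5},9N]$. For $j\in A$ and $|\theta|\le N^3$, Lemma 3 gives
$$\big|\mathbb Ee^{\mathrm i(\theta_1X_i+\theta_2X_j)}\big|\le\exp\Big(-\tfrac38\sum_{l\in A}\sin^2(\theta_1g_{il}+\theta_2g_{jl})\Big)\le e^{-cN^{2/5}\min(|\theta|^2,1)} .\tag{S4}$$

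*(b) Two small incentives are rare.* Let $h=N^{-2}$. Esseen's inequality [16] bounds $\mathbb P(|X_i|\le h,|X_j|\le h)$ by $Ch^2$ times the integral of the left side of (S4) over $[-1/h,1/h]^2$. This probability is thus at most $Ch^2$.

*(c) One small incentive is less rare.* Selberg's minorant
$$\psi(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}\le\mathbf 1_{[-1,1]}(x)$$
has integral $1$, and its Fourier transform $\hat\psi$ is continuous and supported in $[-2\pi,2\pi]$. With $\phi$ the characteristic function of $X_i$,
$$\mathbb P(|X_i|\le h)\ge\frac h{2\pi}\int\hat\psi(hx)\phi(x)\,dx .$$
By (S4), the range $|x|\ge(3\sqrt{\log N})^{-1}$ contributes less than any power of $1/N$. On the remaining range, the first bound in (S4) gives $|\phi(x)|\le e^{-cVx^2}$. Since $\max g_{il}^2/V\to0$, Lindeberg's theorem gives $\phi(x/\sqrt V)\to e^{-x^2/2}$. By dominated convergence the right side is $(1+o(1))h/\sqrt{2\pi V}\ge cN^{-5/2}$, uniformly in $A$ and $v$.

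Hence $\mathbb P(|X_i|\le h<\min_A|X_j|)\ge cN^{-5/2}-CN^{-3}>0$. ∎

## Appendix B: The Dynamics

Fix $J\in\mathcal G_N$ and a trap. Note that $\gamma\le\lambda_i\le3\sqrt N$ and $\alpha/2\le\omega\le1$. Each site takes the temperatures of its newcomers, in order, from its own i.i.d. uniform list.

### 1. Selection inside a trap

*(a) Incentives.* For a core agent put $y_i(t)=s^t\xi_iQ_i(t)$, and let $r=s(1-\alpha)$. If $k$ agents err at step $t$, then
$$y_i(t+1)=r\,y_i(t)+\alpha\big(\lambda_i+e_i(t)\big),\qquad|e_i(t)|\le(2k+1)\kappa ,\tag{S5}$$
where $e_i(t)=s^{t+1}\xi_i\big(J(\sigma(t)-s^t\xi)\big)_i$. The first term is omitted if the agent is replaced.

The *age* $a$ of an agent is the number of updates it has undergone. Put $d_i=y_i-\omega(1-r^a)\lambda_i$. Then
$$\begin{aligned}|d_i(t+1)|&\le(1-\alpha)|d_i(t)|+\alpha(2k+1)\kappa,\\|Q_o(t+1)|&\le(1-\alpha)|Q_o(t)|+\alpha(N^{-1/3}+2k\kappa).\end{aligned}\tag{S6}$$
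Call the population *settled* at time $t\ge1$ if all $|d_i|\le4\kappa$ and $|Q_o|\le2N^{-1/3}$. Starting from a settled time, let $H$ be the first step with two or more errors. By (S6) the population stays settled up to and including time $H$.

*(b) Who is replaced.* For $a\ge1$ we have $\omega(1-r^a)\ge\alpha^2$. A settled population therefore satisfies
$$y_i\ge\alpha^2\lambda_i/2>|Q_o| .\tag{S7}$$
So, at a selection step before $H$, the erring agent is replaced if there is one. Otherwise the scapegoat is replaced.

*(c) Lifetimes.* Define the *depth* of a core agent as $z=2\omega\lambda_i/T_i$. Its error probability is $p=(1+e^{2y_i/T_i})^{-1}$. Choose $a_0$ with $(1-\alpha)^{a_0}\le1/20$. In a settled population,
$$p\le e^{-\alpha^2z/2}\ \text{ at all ages},\qquad\tfrac12e^{-1.1z}\le p\le e^{-0.9z}\ \text{ at ages }a\ge a_0 .\tag{S8}$$
An error at a selection step either removes the agent or occurs at $H$. Hence, given the past,
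$$\mathbb E[\text{remaining lifetime, stopped at }H]\le Ce^{1.1z}.\tag{S9}$$

### 2. A cold trap holds forever

**Lemma 5.** *Let $\delta\in(0,1]$. Suppose that at a stopping time the population is settled and all core temperatures are at most $\delta N^{-3}$. Then, with conditional probability at least $\frac12$, we have $H=\infty$ and $n_\delta\le2$ at all later times.*

*Proof.* Put $K=7\sqrt N/\delta$. Depth at least $K$ implies temperature below $\delta$. The depth of a newcomer at site $i$ has the Pareto tail $\mathbb P(z\ge x)=\omega\lambda_i/x$ for $x\ge3K/4$.

*(a) Stages.* Fix two core sites. Stage $0$ is a *wait*, lasting until one of their two agents is replaced. Let $Z_0\ge\alpha\gamma N^3/\delta$ be the smaller of the two initial depths.

Stage $k\ge1$ begins with the replacement that ended the previous stage. The agent at the other site is the *guard*, and $Z_k$ is its depth. The stage consists of a *search*, lasting until the vacated site receives an agent of depth at least $\frac34Z_k$, and then a *wait*, lasting until that agent or the guard is replaced.

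A stage *fails* if one of the following happens.

1. The guard errs during the search.
2. Both agents err at the same step of the wait.
3. The deeper agent errs during the wait, and the other has at most $\frac34$ of its depth.

Call the pair of sites *bad* if a stage fails at or before step $H$, or if a stage begins before $H$ with $Z_k<K$. Stop the construction when the pair becomes bad, or at $H$.

*(b) Failure is unlikely.* Suppose $Z_k\ge K$. The search involves at most $CZ_k/\gamma$ agents in expectation. By (S9), its expected length is at most $C\gamma^{-1}Z_ke^{0.825Z_k}$. After its first $a_0$ steps, the guard errs with probability at most $e^{-0.9Z_k}$ per step.

In the wait, let $z\ge\frac34Z_k$ be the smaller depth. The expected length is at most $Ce^{1.1z}$. After the first $a_0$ steps, failures 2 and 3 have probabilities at most $e^{-1.8z}$ and $e^{-1.2z}$ per step.

The omitted initial steps contribute at most $Ce^{-cZ_k}$, by (S8). The stage therefore fails with conditional probability at most $C\gamma^{-1}e^{-cZ_k}\le K/Z_k$. If $Z_k<K$, then $K/Z_k>1$. In either case, stage $k$ makes the pair bad with conditional probability at most $K/Z_k$.

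*(c) Guards get deeper.* We have $Z_1\ge Z_0$. For $k\ge1$, the first unused entry of the vacated site's list with depth at least $\frac34Z_k$ has depth $\frac34Z_kP$, where $\mathbb P(P>x)=1/x$ for $x\ge1$. If the stage ends without failure, the survivor has at least $\frac34$ of the larger depth, so $Z_{k+1}\ge\frac9{16}Z_kP$. Set $1/Z_k=0$ for stages that never begin. Since $\mathbb E[1/P]=\frac12$,
$$\mathbb E[1/Z_{k+1}]\le\tfrac89\,\mathbb E[1/Z_k]\quad(k\ge1),\qquad\sum_{k\ge0}\mathbb E[1/Z_k]\le10/Z_0 .$$

*(d) All pairs.* A given pair is bad with probability at most $10K/Z_0$. So some pair is bad with probability at most $35N^{-1/2}/(\alpha\gamma)<\frac12$. Suppose none is. Two errors at step $H$ would be a failure for their pair, so $H=\infty$. Every pair of core sites then always contains an agent of depth at least $K$. Counting the scapegoat, $n_\delta\le2$. ∎

### 3. Entering the trap: proofs of Theorems 1 and 2

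**Lemma 6.** *Let $\delta\in(0,1]$ and suppose $n_\delta(t)\ge N^{4/5}$. With conditional probability at least $e^{-7N^{4.5}/\delta}$, the hypothesis of Lemma 5 is met within $7N$ steps.*

*Proof.* Any agent acts *greedily*, meaning $\sigma_iQ_i=|Q_i|$, with probability at least $\frac12$. An agent of temperature $T$ takes any prescribed action with probability at least $\frac12e^{-6\sqrt N/T}$. We prescribe a history in which agents act greedily unless stated otherwise. Let $A$ be the current set of sites with $T_i\ge\delta$, and $B$ its complement. In (a) and (b) we require every newcomer to have $T\ge1$, so $A$ never shrinks.

*(a) Remove the cold agents.* Suppose $|B|\ge N^{0.45}$. At the step before a selection, apply Lemma 4 with $v_j=(1-\alpha)Q_j+\alpha\sum_{l\in B}J_{jl}\sigma_l$, and let $A$ play the resulting signs. At the selection step the fitnesses are the $|Q_j'|$, so an agent in $B$ is replaced. Within $3N$ steps we reach $|B|<N^{0.45}$.

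*(b) Teach the trap.* Let the core agents in $A$ play $s^t\xi_i$. Fewer than $N^{0.45}$ agents then err at each step. Initially $|d_i|\le9\sqrt N$, so by (S6), after $O(\log N)$ steps,
$$|d_i|\le3N^{0.45}\kappa<\alpha^2\gamma/2\quad\text{for all }i\ne o .$$
Now every $y_i$ is positive, so greedy play is error-free and remains so. After $O(\log N)$ more steps the population is settled.

*(c) Cool the core.* At successive selection steps, let each core agent with $T_i>\delta N^{-3}$ err alone. Require its successor to have temperature at most $\delta N^{-3}$. The population stays settled, and this takes at most $3N$ steps.

Each step costs a factor of at least $2^{-N-1}e^{-6N^{1.5}/\delta}$. Part (c) costs at most $N$ further factors, each at least $\frac12\delta N^{-3}e^{-6N^{3.5}/\delta}$. The product is at least $e^{-7N^{4.5}/\delta}$. ∎

*Proof of Theorem 1.* Call $t$ a *visit* if $n_\delta(t)\ge N^{4/5}$. By Lemmas 5 and 6, given a visit at $t$, there is no visit after $t+7N$ with probability at least $p_0=\frac12e^{-7N^{4.5}/\delta}$. On any trajectory, at most $7N+1$ visits have this property. Hence
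$$p_0\sum_t\mathbb P(t\text{ is a visit})\le7N+1,$$
which gives (3). The Borel–Cantelli lemma, applied for $\delta=1,\frac12,\frac13,\dots$, gives the almost sure statement.

If $\pi$ were stationary, (3) would force $\pi(n_\delta\ge N^{4/5})=0$ for every $\delta\in(0,1]$. But all temperatures are positive, so this probability tends to one as $\delta\to0$. ∎

*Proof of Theorem 2.* Take $\delta=\min(1,\min_iT_i(0))$, so that $n_\delta(0)=N$. Lemmas 5 and 6 show that locking has positive probability. At a step with at most one error,
$$\bar R=\frac sN\sum_{i\ne o}\lambda_i+O(N^{-1/2}).$$
The two traps of Lemma 2 give the two reward events. ∎

### 4. The limit laws: proof of Theorem 3

Constants may now depend on $N$, $J$ and $\alpha$. By (S6), locking is the increasing union over $t_0$ of the events
$$\mathcal L_{t_0}=\{\text{the population is settled at }t_0\text{, and }H=\infty\}.$$
It suffices to work on one of these. Assume the population is settled at $t_0$, and stop all counts below at $H$.

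Number the occupants of core site $i$ from time $t_0$ on as $0,1,2,\dots$. Let $k_i(x)$ be the first index $k\ge1$ whose listed temperature is at most $2\ell_ix/\log t$. We show that, with high probability, the occupant at time $t$ has index $k_i(1)$.

*(a) Errors are few.* Each newcomer has depth at least $4\alpha^{-2}\log t$ with probability at least $c/\log t$. By (S8), such an agent avoids erring until time $t$ with probability at least $\frac12$. So the expected number of core newcomers up to time $t$ is $O(\log t)$. By (S8) and (S9), the expected number of errors of an agent of depth $z$ up to time $t$ is at most
$$a_0+\min(t,Ce^{1.1z})\,e^{-0.9z}\le Ct^{2/11}.$$
The expected total number of errors up to time $t$ is therefore $O(t^{1/5})$.

*(b) The effective incentive.* At an error-free step, $e_i=\pm|J_{io}|$ in (S5), with the sign set by the scapegoat's action. After $L$ error-free steps, the minimum of $y_i$ over these actions is $\ell_i+O((1-\alpha)^L)$. Fix $\epsilon\in(0,1)$, and choose $L$ so that the remainder is at most $\epsilon\ell_i/2$.

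*(c) Colder agents survive.* Occupant $k_i(1-\epsilon)$ has depth at least $\log t$. At a step preceded by $L$ error-free steps, it errs with probability at most $t^{-1-\epsilon/2}$, by (b). The expected number of other steps up to time $t$ is $O(t^{1/5})$, by (a). At those steps it errs with probability at most $t^{-0.9}$, except during its first $a_0$ steps, where the bound is $t^{-\alpha^2/2}$. So the probability that it errs by time $t$ tends to zero.

*(d) Warmer agents die.* Consider an occupant with $T>2\ell_i(1+\epsilon)/\log t$. From any settled state, the following has probability at least $c(L)>0$ within the next $L+7$ steps: nobody errs, the scapegoat's successors have $T\ge1$, and they play the minimizing actions of (b) for the $L$ steps before a selection step. At that selection step the occupant errs with probability at least
$$\tfrac12t^{-(1+\epsilon/2)/(1+\epsilon)}\ge\tfrac12t^{-1+\epsilon/4}.$$
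Its expected lifetime is therefore $O(t^{1-\epsilon/4})$. With probability tending to one, occupant $0$ is also of this kind. Since $\mathbb Ek_i(1+\epsilon)=O(\log t)$, Markov's inequality shows that the occupants before $k_i(1+\epsilon)$ together live less than $t-t_0$ steps, with probability tending to one.

*(e) Cooling and aging.* By (c) and (d), on $\mathcal L_{t_0}$ the index at time $t$ lies between $k_i(1+\epsilon)$ and $k_i(1-\epsilon)$, up to an event of vanishing probability. These two indices differ with probability at most $2\epsilon$. As $\epsilon$ is arbitrary, the index equals $k_i(1)$ with conditional probability tending to one.

Without conditioning on $H=\infty$, the index $k_i(1)$ is geometric with parameter $\ell_i/\log t$. The corresponding temperature is independent of it and uniform on $[0,2\ell_i/\log t]$. Different sites use independent lists. This gives the limits in (i). The same entry is selected at times $t$ and $t^b$ exactly when it is also at most $2\ell_i/(b\log t)$. This has probability $1/b$, which gives (ii).

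These limits are unchanged by conditioning on any event of positive probability determined by finitely many steps. Indeed, such an event involves only finitely many list entries, while $k_i(1)\to\infty$. Events of this kind approximate $\mathcal L_{t_0}$, so the limits also hold conditionally on $\mathcal L_{t_0}$.

*(f) The Jacobian.* Work conditionally on $\mathcal L_{t_0}$. By (i) and (S7), the error probabilities and the susceptibilities $\chi_i\le4e^{-2y_i/T_i}/T_i$ of all core agents tend to zero in probability. With probability tending to one, the latest selection therefore replaced the scapegoat. Its temperature is then the latest uniform draw, so $\chi_o\le1/T_o$ is tight. Since $J_{oo}=0$, every entry $\sqrt{\chi_i\chi_j}\,J_{ij}$ tends to zero in probability. The matrix with these entries has the same eigenvalues as $J\operatorname{diag}(\chi)$, which proves (iii). ∎
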